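# Inference of Causal Effects when Only the Noise Levels are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural causal model, known noise variances make it possible to infer a causal effect without specifying control variables. We determine what this knowledge yields on its own, when the causal order, the mechanisms and the noise distributions are unknown and hidden confounders may be present. We construct confidence intervals that are uniformly valid over all such models with bounded fifth moments. One converges to the sharp identification bounds. Another has length of order $n^{-1/2}$ when the variances are correct, confounding is absent and the regressions converge at rate $n^{-1/4}$. The worst-case cost, however, is doubly exponential: with $d$ variables and Lipschitz mechanisms, length $\varepsilon$ takes $(1/\varepsilon)^{2^{\Theta(d)}}$ observations. The lower bound holds already for chains with smooth mechanisms, equal noise variances and no hidden variables.

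## 1 Introduction

A regression estimates a causal effect only if its control variables are valid, and the analyst rarely knows which ones are. Hult and Zachariah (2021) proposed to replace this knowledge by knowledge of the noise variances in a structural causal model (SCM). Their interval concerns the effect in the best-fitting linear, almost acyclic model, and they assume that all confounders are observed. As their supplementary studies point out, this quantity can depart from the causal effect when the mechanisms are nonlinear or the variances are misspecified.

We ask whether the noise levels alone permit inference on the effect in the process that generated the data, and how much data this takes. Let $x$ be the exposure, $y$ the outcome and $z$ the other observed variables. We assume that each of these $d$ variables has its own additive noise, with a known lower bound on its variance. Valid and informative inference turns out to be possible. The sample size that guarantees an interval of length $\varepsilon$ at every well-specified Lipschitz model is

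$$\boxed{\,n_\star(\varepsilon,d)=(1/\varepsilon)^{2^{\Theta(d)}}\,}\tag{1}$$

**Example: A strong effect that the data cannot reveal.** Section 3.2 constructs two chains on 64 variables. Both have smooth bounded mechanisms, independent sub-Gaussian noises of variance one, and no hidden variables. The effect of $x$ on $y$ is zero in one and exceeds $0.22$ in the other. Samples of size $10^{154}$ from the two models are within total variation distance $0.01$.

**Contribution and related work.** We prove both bounds in (1) (Theorem 5). The upper bound is attained by an interval that is valid in finite samples under hidden confounding and is asymptotically sharp at every model (Theorem 3). A second interval, built from black-box regressions, is valid even when the regressions fail and has root-$n$ length when they succeed (Theorem 8). No result assumes faithfulness or a minimum edge strength.

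Identification from equal or known variances is due to Peters and Bühlmann (2014) and Loh and Bühlmann (2014). Gao, Ding and Aragam (2020) extended it to nonparametric models, with sample sizes polynomial in the inverse of a variance gap. Our lower bound shows what removing the gap costs, even for orienting one strong edge. Without any identifying restriction, uniformly consistent inference is impossible (Robins et al., 2003).

Intervals that account for an unknown graph were given by Strieder and Drton (2023, 2024) for linear Gaussian models with equal variances. Zhao (2026) studies optimal lengths in linear Gaussian models and finds an $n^{-1/4}$ term in a four-variable model with unit variances. Wang, Kolar and Drton (2023) invert residual independence tests of causal orders in additive noise models, and take a union of intervals over the retained orders. We borrow that scheme in Section 3.3. These works exclude hidden confounders and need a correct, or sufficiently well approximated, regression model.

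The idea that intrinsic randomness limits confounding appears in Knaeble, Osting and Tshiaba (2021), for a binary exposure and outcome in known order. Bias bounds of product form are familiar from Chernozhukov et al. (2018) and Cinelli and Hazlett (2020). Here both factors are bounded from the data. Our lower bound uses the known reversibility of Gaussian pairs and of some discrete pairs (Peters, Janzing and Schölkopf, 2011). The new step is to alternate them, so that a discrepancy in variance is repeatedly squared along a chain.

## 2 Problem Formulation

### 2.1 Model Class for the Data-Generating Process

Write $v=(x,y,z^\top)^\top\in\mathbb R^d$, so that $v_1=x$ and $v_2=y$. A *model* consists of a directed acyclic graph, measurable mechanisms $f_j$ and mutually independent $u,e_1,\dots,e_d$, with

$$v_j=f_j(v_{\mathrm{pa}(j)},u)+e_j,\qquad \mathbb E e_j=0,\qquad \sigma_j^2:=\mathbb E e_j^2\ge 1,\tag{2}$$

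and $\mathbb E\|v\|^2<\infty$. The hidden variable $u$ is arbitrary and may enter every mechanism. Other known positive lower bounds on the variances reduce to (2) by rescaling. The two terms in (2) are independent, so $\sigma_j^2\le \operatorname{Var}v_j$.

Let $\mathcal M$ be the class of all models, and let $\mathcal M_B$ be the subclass with $\max_j\mathbb E|v_j|^5\le B$. A model is *exact* if it has no hidden variable and all $\sigma_j=1$. Let $\mathcal E_{L,B}$ be the class of exact models in $\mathcal M_B$ with $L$-Lipschitz mechanisms. The linear acyclic models of Hult and Zachariah, with independent noises, are exact. The law of $v$ under a model $P$ is denoted $P_v$.

### 2.2 Target Quantity

Consider the intervention that re-randomizes the exposure by replacing $e_1$ with an independent copy. Let $(x',y')$ be the resulting exposure and outcome. Our target is

$$\boxed{\;\gamma:=\frac{\mathbb E[(x'-x)(y'-y)]}{\mathbb E[(x'-x)^2]}\;}\tag{3}$$

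This is an average, with nonnegative weights, of the unit-level causal slopes $(y'-y)/(x'-x)$. In a nonlinear model any average slope depends on the intervention, and our results concern this one.

**Lemma 1.** *In every model, $\gamma=\mathbb E[ye_1]/\sigma_1^2$. In a linear SCM, $\gamma$ is the total effect of $x$ on $y$.*

The proof is in the supplementary material. The *identified set* at $P$ is

$$\mathcal I(P)=\{\gamma(Q):Q\in\mathcal M,\ Q_v=P_v\}.$$

Fix $\alpha\in(0,1/4]$. We seek intervals, computed from independent observations of $v$, that cover $\gamma$ with probability at least $1-\alpha$ at every model in $\mathcal M_B$. Let $n_\star(\varepsilon,d)$ be the smallest sample size at which some such interval has length at most $\varepsilon$, with probability at least $1-\alpha$, at every model in $\mathcal E_{L,B}$.

## 3 Results

We first derive the finite-sample interval, then prove the lower bound, and finally construct the root-$n$ interval. For a random variable or vector $g$, write $\|g\|_2=(\mathbb E\|g\|^2)^{1/2}$.

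A *fit* consists of an order $\pi$ of the variables and $L$-Lipschitz functions $F_j$ of $v_{S_j}$, where $S_j$ is the set of predecessors of $j$ in $\pi$. Its *residuals* and *excesses* are

$$r_j=v_j-F_j(v_{S_j}),\qquad \eta_j=\mathbb E r_j^2-1 .$$

Solving recursively gives $v_j=H_j(r)=r_j+\Phi_j(r_{S_j})$. If $r$ changes by $\Delta r$, the norm $D_i$ of the change in the first $i$ variables of $\pi$ obeys $D_i\le(1+L)D_{i-1}+|\Delta r_{\pi(i)}|$. Hence $H_j$ and $\Phi_j$ are $\Lambda$-Lipschitz, where we set

$$\Lambda=\sqrt d\,(1+L)^d,\qquad K=4d\Lambda^2 .$$

### 3.1 Derivation of a Finite-Sample Confidence Interval

The first lemma shows that residuals with small excess are close to the true noises. The fitted order may be wrong.

**Lemma 2.** *Take any model in $\mathcal M$ and any fit with $\eta_j\le\delta$ for all $j$, where $0\le\delta\le1$. Then, for all $j$,*

$$\operatorname{sd}(v_j)\le K,\qquad \|r_j-e_j\|_2\le K\delta^{2^{-d}},\qquad |\gamma-\operatorname{Cov}(y,r_1)|\le4K^2\delta^{2^{-d}}.$$

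*Proof.* We have

$$\sigma_j\le\operatorname{sd}(v_j)\le\|H_j(r)-H_j(0)\|_2\le\Lambda\sqrt{2d}\le K .$$

By (2), $\mathbb E[v_je_j]=\sigma_j^2$. Since the noises are independent, $\mathbb E[\Phi_j(e_{S_j})e_j]=0$, whatever the true order is. Therefore

$$\|r_j-e_j\|_2^2=\mathbb E r_j^2-\sigma_j^2+2\,\mathbb E\big[\{\Phi_j(r_{S_j})-\Phi_j(e_{S_j})\}e_j\big]\le\delta+2\Lambda\sigma_j\|r_{S_j}-e_{S_j}\|_2 .$$

Let $t_i$ be the value of $\|r_j-e_j\|_2$ for the $i$th variable of $\pi$. Then $t_1^2\le\delta$ and $t_i^2\le\delta+\tfrac34K\max_{l<i}t_l$. Since $K\ge2$ and $\delta\le1$, induction gives $t_i\le K\delta^{2^{-i}}$.

Put $t=K\delta^{2^{-d}}\ge\delta$. Then $|\operatorname{Cov}(y,e_1-r_1)|\le Kt$ and $\sigma_1\le1+\delta/2+t$. By Lemma 1,

$$|\gamma-\operatorname{Cov}(y,e_1)|\le K(\sigma_1-\sigma_1^{-1})\le2K(\sigma_1-1)\le3Kt .$$

Adding the two bounds proves the last claim. ∎

Let $W_2$ be the quadratic Wasserstein distance and $\mathbb P_n$ the empirical distribution. Put

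$$w_n=c_d\,\alpha^{-1/2}n^{-1/(2d+8)},\qquad c_d=2(1+d^{5/2}B)^{1/2}+2\cdot3^{d/4},$$

and define

$$\Gamma^{W}_{\alpha,n}=\operatorname{conv}\{\gamma(Q):Q\in\mathcal M,\ W_2(Q_v,\mathbb P_n)<w_n\}.\tag{4}$$

This interval does not depend on $L$.

**Theorem 3.** *For every $n$ and every $P\in\mathcal M_B$, the following hold together with probability at least $1-\alpha$.*

1. *$\Gamma^W_{\alpha,n}$ contains $\mathcal I(P)$, and in particular $\gamma(P)$.*
2. *Every point of $\Gamma^W_{\alpha,n}$ is within $\omega_n(P)$ of $\operatorname{conv}\mathcal I(P)$, for a deterministic sequence $\omega_n(P)\to0$.*
3. *If $P\in\mathcal E_{L,B}$ and $\delta:=6(1+L)w_n\le1$, the length of $\Gamma^W_{\alpha,n}$ is at most $10K^2\delta^{2^{-d}}$.*

*Proof.* By Lemma 9 in the supplementary material and Markov's inequality, $W_2(P_v,\mathbb P_n)<w_n$ with probability at least $1-\alpha$. Work on this event. Claim 1 is immediate, and every $Q$ in (4) satisfies $W_2(Q_v,P_v)\le2w_n$.

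Let $\omega_n(P)$ be the supremum of $\operatorname{dist}(\gamma(Q),\mathcal I(P))$ over all $Q\in\mathcal M$ with $W_2(Q_v,P_v)\le2w_n$. Lemma 10 shows that $\omega_n(P)\to0$, which gives claim 2.

For claim 3, use the mechanisms of $P$, in a topological order of its graph, as the fit. Under $P$ we have $\|r_j\|_2=1$ and $\operatorname{Cov}(y,r_1)=\gamma(P)$. Each $r_j$ is a $(1+L)$-Lipschitz function of $v$. An optimal coupling therefore gives $\|r_j\|_2\le1+\delta/3$ under $Q$, so all excesses under $Q$ are at most $\delta$. The same coupling, with $\operatorname{sd}_P(y)\le K$, gives

$$|\operatorname{Cov}_Q(y,r_1)-\gamma(P)|\le2\sqrt2\,w_n+K\delta/3\le K\delta .$$

Lemma 2 applied to $Q$ now yields $|\gamma(Q)-\gamma(P)|\le5K^2\delta^{2^{-d}}$. ∎

### 3.2 The Sample Complexity is Doubly Exponential

Lemma 2 takes one square root per variable. With standard Gaussian noise a single square root suffices in every dimension (Lemma 12). For general noise, no method can avoid the repeated loss.

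**Theorem 4.** *There are absolute constants $L_0,B_0$ with the following property. Let $m\ge1$ be an integer, $d\ge8m$ and $0<\theta\le1/4$. Then there are $P,P'\in\mathcal E_{L_0,B_0}$ with*

$$\gamma(P)\ge0.9\,\theta,\qquad\gamma(P')=0,\qquad \operatorname{TV}\big(P_v^{\otimes n},(P'_v)^{\otimes n}\big)\le0.01\quad\text{for all } n\le\theta^{-2^m}.$$

*For $d=8m$ the two graphs are a chain and its reversal. Every mechanism is a multiple of one of two fixed, smooth, compactly supported functions.*

*Proof.* Additional variables can be taken independent and standard normal, so let $d=8m$. In this proof the nodes are numbered along a path, and edge $k$ joins nodes $k$ and $k+1$. The exposure is node $4m$ and the outcome is node $4m+1$.

*Step 1: reversible pairs.* Call a centered pair $(a,b)$ *reversible* if there are constants $\lambda,\lambda'$ such that $b-\lambda a$ is independent of $a$ and $a-\lambda'b$ is independent of $b$. Put

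$$V^-=\operatorname{Var}(\lambda'b),\qquad V^+=\operatorname{Var}(\lambda a).$$

These are the variances explained at the left and at the right end. With $s^2=16^{-m}\sqrt\theta$, we use three kinds of pair.

| Kind | Definition | $\lambda,\ \lambda'$ | $V^-,\ V^+$ |
|---|---|---|---|
| Gaussian | $a\sim\mathcal N(0,s^2q)$, and independently $b-a\sim\mathcal N(0,s^2(1-q))$ | $1,\ q$ | $s^2q^2,\ s^2q$ |
| Sign | $a=\pm\sqrt V$ with equal probabilities, $b=4a$ | $4,\ 1/4$ | $V,\ 16V$ |
| Coarse | $a=b$ symmetric on $\{0,\pm3\}$, with variance $V$ | $1,\ 1$ | $V,\ V$ |

Attach independent pairs $(a_k,b_k)$ to the edges as follows.

- The first $m$ odd edges are Gaussian. The $i$th has $q=\theta^{2^{m-1-i}}$, so the last has $V^+=16^{-m}\theta$.
- The next $m$ odd edges are sign pairs, with $V=16^{-m}\theta,\ 16^{1-m}\theta,\dots,16^{-1}\theta$.
- Each even edge $k\le4m$ is coarse, with $V=V^+_{k-1}$. The middle edge $4m$ thus has $V=\theta$.
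- For $k<4m$, the pair $(a_{d-k},b_{d-k})$ is distributed as $(b_k,a_k)$.

By construction,

$$V^+_{j-1}=V^-_j\quad(2\le j\le d-1),\qquad V_1^-=V^+_{d-1}=\Delta:=s^2\theta^{2^{m-1}}.\tag{5}$$

All quantities indexed by the missing edges $0$ and $d$ are set to zero.

*Step 2: the models.* Let $\xi_j$ and $\xi_j'$ be further independent symmetric variables on $\{0,\pm9\}$, with

$$\operatorname{Var}\xi_j=1-\operatorname{Var}b_{j-1}-\operatorname{Var}a_j+V^+_{j-1},\qquad \operatorname{Var}\xi'_j=1-\operatorname{Var}b_{j-1}-\operatorname{Var}a_j+V^-_j .$$

Every $a_k$ and $b_k$ has variance at most $1/4$, so these numbers lie in $[1/2,1]$.

The nine intervals $[3i-1,3i+1]$, $|i|\le4$, are disjoint. We can therefore fix smooth compactly supported functions $\phi_{\rm odd}$ and $\phi_{\rm even}$, bounded by 3 in absolute value, such that

$$\phi_{\rm odd}(t+\zeta+\xi)=t,\qquad\phi_{\rm even}(t+\zeta+\xi)=\zeta$$

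whenever $|t|\le1$, $\zeta\in\{0,\pm3\}$ and $\xi\in\{0,\pm9\}$. Let $\phi_k$ be the one that matches the parity of $k$. Define

$$\begin{aligned}P:&\quad v_j=\lambda_{j-1}\phi_{j-1}(v_{j-1})+e_j,&e_j&=(b_{j-1}-\lambda_{j-1}a_{j-1})+a_j+\xi_j,\\ P':&\quad v_j=\lambda'_j\phi_j(v_{j+1})+e'_j,&e'_j&=b_{j-1}+(a_j-\lambda'_jb_j)+\xi'_j .\end{aligned}$$

By reversibility, the noises within each model are independent and have variance one. The mechanisms and their derivatives are bounded by absolute constants. Each noise is a uniformly bounded variable plus a Gaussian of variance at most one. So both models belong to $\mathcal E_{L_0,B_0}$ for absolute constants $L_0,B_0$.

*Step 3: decoding.* Let $A$ be the event that all $4m$ variables of the Gaussian pairs lie in $[-1,1]$. The variables of the sign pairs always do. Each node meets one odd edge and at most one even edge. On $A$, induction along each chain therefore gives

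$$v_j=b_{j-1}+a_j+\xi_j\ \text{ under }P,\qquad v_j=b_{j-1}+a_j+\xi'_j\ \text{ under }P'.\tag{6}$$

The Gaussian tail bound gives $p:=\Pr(A^c)\le8m\exp\{-16^m/(2\sqrt\theta)\}$. Since $\log(1/\theta)\le\theta^{-1/2}$,

$$\theta^{-2^m}p\le8m\exp\{-(16^m/2-2^m)\theta^{-1/2}\}\le8me^{-12m}<10^{-4}.\tag{7}$$

*Step 4: distance between the samples.* By (5), $\xi_j$ and $\xi'_j$ have the same law unless $j\in\{1,d\}$. At each of these two nodes, the probabilities of a nonzero value lie in $[1/162,1/81]$ and differ by $\Delta/81$. The Kullback–Leibler divergence there is at most the $\chi^2$-divergence, which is at most $\Delta^2/40$.

For $n\le\theta^{-2^m}$ copies of the two right-hand sides in (6), the divergence is thus at most $n\Delta^2/20\le s^4/20$. As $s^2\le1/32$, Pinsker's inequality bounds their total variation distance by $0.005$. By (7), passing to the actual samples adds at most $2np<0.001$.

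*Step 5: the effects.* Under $P'$ the outcome is upstream of the exposure, so $\gamma(P')=0$. Under $P$, Lemma 1 gives $\gamma(P)=\mathbb E[\phi_{\rm even}(v_{4m})e_{4m}]$, while $\mathbb E[a_{4m}e_{4m}]=\theta$. The difference $\phi_{\rm even}(v_{4m})-a_{4m}$ vanishes on $A$ and is bounded by 6. By Cauchy–Schwarz and (7), $|\gamma(P)-\theta|\le6\sqrt p\le0.06\,\theta$. ∎

Combining the two bounds gives the main result.

**Theorem 5.** *Fix $L\ge L_0$, $B\ge B_0$ and $\alpha\le1/4$. There is a constant $C=C(L,B,\alpha)$ such that, for all $d\ge8$ and $0<\varepsilon\le1/8$,*

$$\Big(\frac1{2\varepsilon}\Big)^{2^{\lfloor d/8\rfloor}}<n_\star(\varepsilon,d)\le\Big(\frac1\varepsilon\Big)^{Cd^22^d}.$$

*The lower bound holds even if coverage is required only on $\mathcal E_{L,B}$.*

*Proof.* By Theorem 3 it suffices that $6(1+L)w_n\le\{\varepsilon/(10K^2)\}^{2^d}$. Both $\log K$ and $\log c_d$ are $O(d)$. The condition therefore holds for some $n$ with $\log n=O\big(d2^d(d+\log(1/\varepsilon))\big)$, which gives the upper bound.

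For the lower bound, apply Theorem 4 with $\theta=2\varepsilon$ and $m=\lfloor d/8\rfloor$. Suppose that an interval meets the requirements with $n\le\theta^{-2^m}$. Under $P'$, with probability at least $1-3\alpha-0.01>0$, it contains both $0$ and $\gamma(P)\ge1.8\varepsilon$ and has length at most $\varepsilon$. This is impossible. ∎

### 3.3 A Confidence Interval of Root-$n$ Length

The models of Theorem 4 change with $n$. We now show that uniform validity is compatible with the parametric rate at a fixed exact model. In this subsection $d$ and $L$ are fixed, and the sample has size $3n$.

On the first $n$ observations, use any method to fit a predictor $F_{j,S}$ of $v_j$ from $v_S$, for every $j$ and every set $S\not\ni j$. We require only that the predictors be *admissible*: $L$-Lipschitz, with $|F_{j,S}(0)|\le L$. This is a restriction on the method and not on the model. Expectations below are conditional on the predictors. The remaining observations form $n$ pairs $(v,\tilde v)$, with empirical average $\mathbb E_n$.

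Each order $\pi$ gives a fit, with residuals $r$ and $\tilde r$ for the two members of a pair. Let $N=S_1$ be the set of predecessors of $x$, let $T$ be its complement, and write $\eta_T=\sum_{j\in T}\eta_j$. Define

$$\psi=\{y-H_2(r_N,\tilde r_T)\}\,r_1,\qquad\chi_j(\omega,t)=\exp(\mathrm i\omega^\top v_{S_j})\{\exp(\mathrm itr_j)-\exp(\mathrm it\tilde r_j)\}.$$

Thus $\psi$ compares the outcome with its fitted value when the residuals from $x$ onward are taken from another unit. We regard $\chi_j$ as an element of $L^2$ of the standard Gaussian measure in $(\omega,t)$, with norm $\|\cdot\|_*$. Then $\|\mathbb E\chi_j\|_*^2$ is the Gaussian-kernel dependence measure of Gretton et al. (2005). It vanishes exactly when $r_j$ is independent of $v_{S_j}$.

**Lemma 6.** *If $\pi$ is a topological order of a model in $\mathcal M$, then for all $j$*

$$\eta_j\ge0,\qquad\max\{|\mathbb Er_j|,\|\mathbb E\chi_j\|_*\}\le\sqrt{\eta_j},$$

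*and*

$$|\gamma-\mathbb E\psi|\le2\Lambda\sqrt{\eta_1\eta_T}+|\mathbb E\psi|\,\eta_1 .$$

*Proof.* Both $g_j:=r_j-e_j$ and $v_{S_j}$ are functions of $(u,e_{S_j})$, which is independent of $e_j$. Hence

$$\eta_j=\mathbb Eg_j^2+(\sigma_j^2-1),\tag{8}$$

and both terms are nonnegative. This bounds $|\mathbb Er_j|=|\mathbb Eg_j|$. Next, $\mathbb E\chi_j(\omega,t)$ is the covariance of $\exp(\mathrm i\omega^\top v_{S_j})$ with $\exp(\mathrm itr_j)-\exp(\mathrm ite_j)$. Its modulus is at most $|t|\,\|g_j\|_2$, and integrating gives the bound on $\|\mathbb E\chi_j\|_*$.

Since $H_2(r_N,\tilde r_T)$ is independent of $e_1$,

$$\mathbb E\psi=\sigma_1^2\gamma+\mathbb E\big[\{H_2(r_N,r_T)-H_2(r_N,\tilde r_T)\}g_1\big].$$

In the last term, replace $r_T$ by $e_T$ and $\tilde r_T$ by $\tilde e_T$. By (8), each replacement changes it by at most $\Lambda\sqrt{\eta_T\eta_1}$. The result is zero, because $e_T$ and $\tilde e_T$ have the same law and are independent of $(r_N,g_1)$. So $|\mathbb E\psi-\sigma_1^2\gamma|\le2\Lambda\sqrt{\eta_1\eta_T}$. Divide by $\sigma_1^2\in[1,1+\eta_1]$ to finish. ∎

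By (8), one observable quantity bounds the regression error, the hidden confounding and the understatement of the noise variance together.

To detect wrong orders we use a convention on graphs. In an exact model, call an edge $k\to j$ *idle* if it is the only directed path from $k$ to $j$ and $v_j$ is almost surely a function of $(e_i)_{i\ne k}$. In a linear model, an edge with nonzero coefficient is never idle. Every exact model can be rewritten without idle edges and with $(v,e)$ unchanged; see the supplementary material.

**Lemma 7.** *Suppose that an exact model has no idle edges and that $\pi$ is not a topological order of its graph. Then some node $k$ satisfies $\mathrm{pa}(k)\subseteq S_k$ while $e_k$ is not independent of $v_{S_k}$.*

*Proof.* In a fixed topological order, let $j$ be the first node that has a parent after it in $\pi$. Let $k$ be the parent of $j$ that comes last in $\pi$. By the choice of $j$, each parent of $j$ is preceded in $\pi$ by all of its own ancestors. So $\mathrm{pa}(k)\subseteq S_k$, and no other parent of $j$ descends from $k$. The edge $k\to j$ is therefore the only directed path from $k$ to $j$.

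Put $R=(\mathrm{pa}(j)\setminus\{k\})\cup\mathrm{pa}(k)$. Then $R\cup\{j\}\subseteq S_k$, and $v_R$ is a function of the noises other than $e_j$ and $e_k$. As $f_j(v_{\mathrm{pa}(j)})$ is a function of $(v_R,e_k)$, it equals $\mathbb E[v_j\mid v_R,e_k]$. If $e_k$ were independent of $v_{S_k}$, this would equal $\mathbb E[v_j\mid v_R]$, and the edge would be idle. ∎

Let $\kappa$ be the upper $\alpha/(d+2)$ quantile of the standard normal distribution. For a statistic $g$ with empirical standard deviation $\operatorname{sd}_n(g)$, put

$$M_n(g)=\kappa\max\{1,\operatorname{sd}_n(g)\}/\sqrt n,\qquad\bar\eta_j=\mathbb E_nr_j^2-1+M_n(r_j^2),\qquad\bar\eta_T=\sum_{j\in T}\bar\eta_j .$$

*Retain* the order $\pi$ if, for every $j$,

$$\bar\eta_j\ge0\quad\text{and}\quad\max\{|\mathbb E_nr_j|,\|\mathbb E_n\chi_j\|_*\}\le\sqrt{\bar\eta_j}+n^{-1/4}.\tag{9}$$

Let $\Gamma^R_{\alpha,n}$ be the convex hull, over the retained orders, of the intervals

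$$\mathbb E_n\psi\ \pm\ \Big[M_n(\psi)+2\Lambda\sqrt{\bar\eta_1\bar\eta_T}+\{|\mathbb E_n\psi|+M_n(\psi)\}\bar\eta_1\Big].\tag{10}$$

**Theorem 8.**

1. *For every $B$ and every method with admissible predictors,*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal M_B}\Pr\big(\gamma(P)\in\Gamma^R_{\alpha,n}\big)\ge1-\alpha .$$
2. *Let $P$ be an exact model without idle edges. Let the data come from models $P_n\in\mathcal M_B$ that have the same graph as $P$ and whose observed laws converge weakly to $P_v$; the choice $P_n=P$ is allowed. Suppose that, for some $\rho_n\to0$,*
$$\mathbb E\{v_j-F_{j,S}(v_S)\}^2\le1+O_p(\rho_n)\quad\text{whenever } S\supseteq\mathrm{pa}(j).\tag{11}$$
*Then all of $\Gamma^R_{\alpha,n}$ lies within $O_p(n^{-1/2}+\rho_n)$ of $\gamma(P_n)$.*

*Proof.* By admissibility, $r_j^2$ and $|\psi|$ are bounded by a constant times $1+\|v\|^2+\|\tilde v\|^2$. Their moments of order $5/2$ are therefore bounded uniformly over models and predictors.

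For claim 1, fix one topological order of the true model. By Lemma 11 and a union bound, the inequalities

$$\eta_j\le\bar\eta_j\quad(1\le j\le d),\qquad|\mathbb E_n\psi-\mathbb E\psi|\le M_n(\psi)$$

hold with probability at least $1-\alpha-o(1)$, uniformly. By Chebyshev's inequality, all $\mathbb E_nr_j$ and $\mathbb E_n\chi_j$ are within $n^{-1/4}$ of their means, except with probability $O(n^{-1/2})$. On these events, Lemma 6 shows that the order is retained and that its interval (10) contains $\gamma$.

For claim 2, first let $\pi$ be topological. By (11), $0\le\eta_j=O_p(\rho_n)$, so $\bar\eta_j=O_p(n^{-1/2}+\rho_n)$. The half-length of (10) has this order. By Lemma 6, so does the distance from its center to $\gamma(P_n)$.

It remains to show that any other order $\pi$ is retained with probability tending to zero. Take the node $k$ of Lemma 7 for $P$. We claim that there is $c>0$ such that, under $P_n$ for all large $n$, every admissible predictor of $v_k$ from $v_{S_k}$ satisfies

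$$\max\{|\eta_k|,\ |\mathbb Er_k|,\ \|\mathbb E\chi_k\|_*\}\ge c.\tag{12}$$

Otherwise all three quantities tend to zero along a subsequence of models and predictors. By the Arzelà–Ascoli theorem, we may assume that the predictors converge locally uniformly to some $F$. Weak convergence and the moment bound then show that, under $P$, the variable $v_k-F(v_{S_k})$ has mean zero and variance one and is independent of $v_{S_k}$. Hence $F(v_{S_k})=\mathbb E[v_k\mid v_{S_k}]$, with mean squared error one. The mechanism $f_k$ is also a function of $v_{S_k}$ with mean squared error one, so it equals $F$ almost surely. Then $e_k$ is independent of $v_{S_k}$, contrary to Lemma 7. This proves (12).

Finally, $\eta_k\le O_p(\rho_n)$ by (11), and $\bar\eta_k-\eta_k=O_p(n^{-1/2})$. On the event that (9) holds, the left side of (12) is therefore $o_p(1)$. The probability of that event must tend to zero. ∎

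*Remark.* When $P_n=P$, condition (11) holds with $\rho_n=n^{-1/2}$ for least squares over any admissible class that contains the true mechanism and whose squared losses form a Donsker class. This covers linear SCMs with coefficient vectors of norm at most $L$. Intersecting $\Gamma^W_{\alpha/2,n}$ and $\Gamma^R_{\alpha/2,n}$ gives one interval with uniform asymptotic coverage and the length guarantees of both.

## 4 Numerical Illustrations

The following illustrations are closed-form evaluations and involve no simulation.

### 4.1 Size of the Lower Bound

With $\theta=1/4$, the two effects in Theorem 4 are $0$ and at least $0.225$. For the sample sizes below, the two error probabilities of any test between the models sum to at least $0.99$.

| Variables $d$ | 24 | 32 | 40 | 48 | 64 |
|---|---|---|---|---|---|
| Sample size $n$ | $6\cdot10^4$ | $4\cdot10^9$ | $10^{19}$ | $10^{38}$ | $10^{154}$ |

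### 4.2 Sensitivity to Hidden Confounding

Let $u\sim\mathcal N(0,\tau)$, let $e_1,e_2$ be standard normal, and let $\beta\ne0$. Consider the two models

$$x=u+e_1,\qquad y=\beta x\pm\frac{\tau(x-u)-u}{\sqrt{1+\tau}}+e_2 .$$

In both, $x$ and $y-\beta x$ are independent $\mathcal N(0,1+\tau)$ variables, so both excesses of the linear fit equal $\tau$. The effects are $\beta\pm\tau/\sqrt{1+\tau}$. Any valid interval therefore has length at least $2\tau/\sqrt{1+\tau}$ with probability at least $1-2\alpha$. Taking $\tau=\rho_n$ shows that the linear dependence on $\rho_n$ in Theorem 8 cannot be improved.

## 5 Conclusion

Lower bounds on the variances of additive noises suffice for uniformly valid inference on a causal effect, without control variables, a functional form or the absence of confounding. At a fixed exact model with well-estimated regressions, the interval has the parametric rate. In the worst case, the sample size needed is doubly exponential in the number of variables.

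Two questions remain open. Theorem 5 places the constant in the top exponent of (1) between $1/8$ and $1$ but does not determine it. Also, neither interval comes with an efficient algorithm: (4) is an infinite-dimensional optimization, and (10) requires a search over orders.

## 6 Supplementary material

### 6.1 Lemmas and proofs

*Proof of Lemma 1.* Let $e_1'$ be the independent copy. Then $x'-x=e_1'-e_1$. Moreover $y$ is independent of $e_1'$, $y'$ is independent of $e_1$, and $(y',e_1')$ has the law of $(y,e_1)$. So (3) equals $2\mathbb E[ye_1]/(2\sigma_1^2)$. In a linear SCM with total effect $\beta$, we have $y'-y=\beta(x'-x)$. ∎

*Removal of idle edges.* Let $k\to j$ be idle. Then $f_j(v_{\mathrm{pa}(j)})$ equals its conditional expectation given $(e_i)_{i\ne k}$. No other parent of $j$ descends from $k$, so this expectation is a function of the other parents of $j$ and the parents of $k$. Use it as the new mechanism of $j$. With the nodes numbered topologically, this lowers $\sum_{i\in\mathrm{pa}(j)}2^i$, so repeated replacement terminates.

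The next bound is standard. Sharper rates are in Fournier and Guillin (2015), but we need the dependence on $d$ to be explicit.

**Lemma 9.** *For $P\in\mathcal M_B$, we have $\{\mathbb EW_2^2(\mathbb P_n,P_v)\}^{1/2}\le c_d\,n^{-1/(2d+8)}$.*

*Proof.* Put $\tau=n^{-1/(2d+8)}$. The ball of radius $1/\tau$ has a $\tau$-net that contains $0$ and has $J\le(3/\tau^2)^d$ points. Round points of the ball to the net and all other points to $0$. The mean squared rounding error is at most

$$\tau^2+\tau^3\,\mathbb E\|v\|^5\le(1+d^{5/2}B)\tau^2 .$$

The rounded empirical and population laws have expected total variation distance at most $\frac12\sqrt{J/n}$. Their expected squared Wasserstein distance is thus at most $2\tau^{-2}\sqrt{J/n}\le2\cdot3^{d/2}\tau^2$. The triangle inequality completes the proof. ∎

**Lemma 10.** *Let $P,Q_l\in\mathcal M$ with $W_2((Q_l)_v,P_v)\to0$. Then a subsequence of $\gamma(Q_l)$ converges to a point of $\mathcal I(P)$.*

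*Proof.* Pass to a subsequence with a common topological order, with predecessor sets $S_j$. Convergence in $W_2$ makes the variables $v_j^2$ uniformly integrable. Since $e_j=\mathbb E[v_j-\mathbb Ev_j\mid e_j]$, the same holds for $e_j^2$. Along a further subsequence, the joint law of $(v,e)$ therefore converges weakly, together with its first two moments.

Put $h_j=v_j-e_j$. Independence is preserved by weak limits. So, in the limit, $e_j$ is centered, has variance at least one, and is independent of $(v_{S_j},e_{S_j},h_j)$.

We realize the limit law by a model $Q$. Let $u=(u_1,\dots,u_d)$ have independent uniform entries, and draw independent noises with the limiting marginal laws. Following the order, generate $h_j$ by evaluating its conditional quantile function, given $(v_{S_j},e_{S_j})$, at $u_j$. Then set $v_j=h_j+e_j$. By the independence above, this reproduces the limit law.

By induction, $e_{S_j}=v_{S_j}-h_{S_j}$ is a function of $(v_{S_j},u)$. So the construction has the form (2), and $Q\in\mathcal M$ with $Q_v=P_v$. Lemma 1 and the convergence of second moments give $\gamma(Q_l)\to\gamma(Q)$. ∎

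**Lemma 11.** *Uniformly over real statistics $g$ with $\mathbb E|g|^{5/2}\le C$,*

$$\Pr\{\mathbb Eg>\mathbb E_ng+M_n(g)\}\le\frac{\alpha}{d+2}+o(1),$$

*and both $M_n(g)$ and $\mathbb E_ng-\mathbb Eg$ are $O_p(n^{-1/2})$.*

*Proof.* Any sequence of such laws has a subsequence along which the variance converges to some $\sigma^2$. Along it, $\sqrt n(\mathbb E_ng-\mathbb Eg)$ converges in law to $\mathcal N(0,\sigma^2)$. This follows from Lyapunov's theorem if $\sigma>0$ and from Chebyshev's inequality if $\sigma=0$. Uniform integrability of $g^2$ gives $\operatorname{sd}_n(g)\to\sigma$ in probability. The claims follow, since $\max\{1,\sigma\}$ is positive and at least $\sigma$. ∎

The last lemma shows that the repeated loss in Lemma 2 does not occur with standard Gaussian noise.

**Lemma 12.** *Suppose that $e\sim\mathcal N(0,I)$ in (2). For a fit in any order, let $N=S_1$ and $\eta_N=\sum_{j\in N}\eta_j$. Then $\eta_N$ and $\eta_N+\eta_1$ are nonnegative, and*

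$$\|r_1-e_1\|_2\le\sqrt{\eta_N}+\sqrt{\eta_N+\eta_1}.$$

*Proof.* Let $U$ be the complement of $N\cup\{1\}$, and let $h=\mathbb E[e_1\mid u,v_N,e_U]$. For fixed $u$, each map in

$$e\mapsto(v_N,e_1,e_U)\mapsto(v_N,e_1-h,e_U)\mapsto(r_N,e_1-h,e_U)=:\Psi(e)$$

shifts coordinates by functions of earlier coordinates in a suitable order. Each therefore preserves Lebesgue measure. With $\varphi$ the standard normal density on $\mathbb R^d$, this gives $\mathbb E[\varphi(\Psi(e))/\varphi(e)]=1$. By Jensen's inequality $\mathbb E\|\Psi(e)\|^2\ge d$, that is, $\mathbb Eh^2\le\eta_N$.

The true parents of $x$ can be computed recursively from $(u,v_N,e_U)$, so $g=r_1-e_1$ is a function of these variables. Hence

$$\eta_1=\|g\|_2^2+2\,\mathbb E[gh]\ge\|g\|_2^2-2\|g\|_2\sqrt{\eta_N}.$$

Completing the square proves the claim. ∎
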